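# Label-Efficient Learning of Disjunctions in Polynomial Time Has Worst-Case Error Ratio Θ(log n), Unless SAT Has Randomized Subexponential Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much of the statistical value of unlabeled data an efficient learner can obtain when no compatibility assumption is made. Let $\mathsf{opt}(D,m)$ be the minimax error for learning monotone disjunctions on $n$ variables from $m$ random labeled examples when the distribution $D$ is known. Suppose $\mathsf{opt}(D,m)\le\epsilon$, and allow $\mathrm{poly}(m,1/\epsilon,\log n)$ labels. With unlabeled data and exponential time, error $O(\epsilon)$ is known to be achievable.

We show that the best polynomial-time guarantee over all $D$ is $\Theta(\epsilon\log n)$, assuming that SAT has no randomized subexponential algorithms. The upper bound is unconditional, uses no unlabeled data, and extends to random classification noise of known rate. The lower bound holds for improper learners that have unlabeled data and may query the label of any point. Under the same assumption, efficient weak learning can require more than $2^{(\log n)^{1/5}}$ labels on distributions where a constant number of labels statistically suffices for every disjunction.

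## 1. Introduction

Semi-supervised learning has a general method. One uses unlabeled data to reduce the concept class to a few representatives, and then uses labels to choose among them (Benedek & Itai, 1991; Balcan & Blum, 2010). The label complexity of this method adapts to the distribution, but its first step is an exhaustive search.

Balcan et al. (2013) obtained efficient algorithms for disjunctions under a compatibility assumption: each class has its own indicator variables, and every example contains indicators of exactly one class. They also showed that finding a consistent and compatible hypothesis is NP-hard, which leaves open what a learner with other outputs can do. We study the question beneath their work. With no assumption linking the target to the distribution, can an efficient learner of disjunctions match what unlabeled data makes statistically possible?

Our benchmark is $\mathsf{opt}(D,m)$, the best error guarantee for a learner that knows $D$ and receives $m$ random labeled examples. A learner has *ratio* $\rho$ if it achieves error $\rho\epsilon$ from $\mathrm{poly}(m,1/\epsilon,\log n)$ labels whenever $\mathsf{opt}(D,m)\le\epsilon$. The exhaustive method has constant ratio. We prove the following for monotone disjunctions.

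- The elimination algorithm of Valiant (1984), given $O(m\log n)$ labels, has expected error $O(\log n)\cdot\mathsf{opt}(D,m)$ under every $D$ (Theorem 1). A variant tolerates random classification noise of known rate (Theorem 3).
- Unless SAT has randomized subexponential algorithms, no efficient semi-supervised or active learner has ratio $o(\log n)$, whatever the form of its output (Theorem 2(i)).
- Under the same assumption, even $2^{(\log n)^{1/5}}$ labels do not suffice for efficient weak learning on all distributions where a constant number of labels gives small error (Theorem 2(ii)).

Thus, under this assumption, an algorithm that ignores the unlabeled data has the best worst-case ratio among efficient learners, up to a constant factor.

**Related Work:** Ben-David et al. (2008), Darnstädt et al. (2013) and Golovnev et al. (2019) compare learning with and without knowledge of $D$, with no limit on computation. Most tradeoffs between time and sample size rest on cryptographic or average-case assumptions (Decatur et al., 1999; Daniely et al., 2013).

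Two results are closest to ours. Blanc et al. (2025) derive such tradeoffs for improper learners from worst-case assumptions, using concept classes built from NP certificates. We use their idea of running the learner on every possible sequence of labels. Dughmi & Pour (2026) prove that fixed-distribution error rates can be out of reach for learners that access a specially constructed class through an empirical risk minimization oracle. In our setting the class is fixed and easy to learn, so all the hardness must be placed in the distribution. That distribution must also leave each of the $2^n$ disjunctions statistically easy.

The logarithm in our bounds is related to that in the unique coverage problem. We borrow the use of geometrically spaced sampling rates from Demaine et al. (2008). The reduction also uses tensor encodings and low-degree curves (Arora et al., 1998), the line-point test (Arora & Sudan, 2003), and random subsampling of tests (Zuckerman, 1996).

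## 2. Preliminaries and Notation

We identify an example $x\in\{0,1\}^n$ with its set of variables. For a set $S$ of variables, the disjunction $h_S$ is positive on $x$ if $x\cap S\ne\emptyset$. Given a distribution $D$ and a target $h^*$, the error of $h$ is $\Pr_{x\sim D}[h(x)\ne h^*(x)]$. We write $\log$ for $\log_2$. Define

$$\mathsf{opt}(D,m)=\inf_{\mathcal A}\ \max_S\ \mathbb E\big[\text{error of }\mathcal A\text{ on target }h_S\big].$$

Here $\mathcal A$ ranges over all randomized learners that receive $m$ random labeled examples. It may depend on $D$, use any amount of time, and output any classifier.

An *efficient learner* receives $n,m,\epsilon$, runs in time $\mathrm{poly}(n,m,1/\epsilon)$, and outputs a circuit. It may draw unlabeled examples from $D$ and adaptively query the label of any point. A random labeled example counts as one query.

**Definition 1.** *A learner has ratio $\rho(n)$ with exponent $a\ge1$ if it makes $O((m\log n/\epsilon)^a)$ label queries and, whenever $\mathsf{opt}(D,m)\le\epsilon$, has expected error at most $\rho(n)\epsilon$ on every target.*

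Our lower bounds use the following assumption, also used by Khot (2006). It is implied by the randomized Exponential Time Hypothesis.

**Assumption 1.** *For some $\gamma>0$, no bounded-error randomized algorithm decides satisfiability of formulas of size $N$ in time $2^{O(N^\gamma)}$.*

By Valiant & Vazirani (1986), we may decrease $\gamma$ so that this holds for 3-CNF formulas promised to have at most one satisfying assignment. We fix such a $\gamma$, and let $N$ count variables plus clauses.

We need two further known results. The first is a weak form of the line-point test. Degree means total degree unless a variable is named.

**Fact 1** (Arora & Sudan, 2003; Harsha et al., 2024). *There is an integer $c_0\ge1$ with the following property. Let $r\ge2$, $\Delta\ge1$ and $0<\delta\le1/2$, and let $\mathbb F$ be a finite field of size at least $(r\Delta/\delta)^{c_0}$. Suppose the best agreement of $f:\mathbb F^r\to\mathbb F$ with a polynomial of degree at most $\Delta$ on a random line has expectation at least $\delta$. Then $f$ agrees with some polynomial of degree at most $\Delta$ on at least a $(\delta/(r\Delta))^{c_0}$ fraction of $\mathbb F^r$.*

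A random line is $\tau\mapsto z_0+\tau z_1$ for uniform $z_0,z_1$. The event $z_1=0$ is absorbed by the choice of $c_0$.

**Fact 2** (Bellare & Rompel, 1994). *Let $K\ge4$ be even, and let $Y$ be a sum of $K$-wise independent variables in $[0,1]$, with $\mathbb EY=\mu$. For $t>0$,*

$$\Pr[|Y-\mu|\ge t]\le8\left(\frac{K\mu+K^2}{t^2}\right)^{K/2}.$$

## 3. Bounding the Error of Elimination by $\mathsf{opt}(D,m)$

Elimination errs only through variables that it has not yet seen in a negative example. Each such variable is typically rare among the negatives, but together they may cover a large mass. The next lemma shows that in this case no learner can do much better, even one that knows $D$.

Fix a target $h_S$. Let $A_v$ be the set of negative examples containing $v$, and let $p_v=D(A_v)$.

**Lemma 1.** *Every variable satisfies $p_v(1-p_v)^m\le2\,\mathsf{opt}(D,m)$. Moreover, for $W=\{v:p_v\le\frac1{2m}\}$,*

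$$D\Big(\bigcup_{v\in W}A_v\Big)\le22(1+\log n)\,\mathsf{opt}(D,m).$$

*Proof.* The targets $h_S$ and $h_{S\cup\{v\}}$ differ exactly on $A_v$. With probability $(1-p_v)^m$ the sample misses $A_v$, and then the learner's average error on these two targets is at least $p_v/2$. This proves the first claim.

Let $u$ be the mass of the union. For some $i\in\{0,\dots,\lfloor\log n\rfloor\}$, a mass of at least $u/(1+\log n)$ lies in at least $2^i$ and fewer than $2^{i+1}$ of the sets $A_v$, $v\in W$. Keep each variable of $W$ independently with probability $\lambda=2^{-i-1}$. An example in $k$ of the sets, with $2^i\le k<2^{i+1}$, lies in exactly one kept set with probability

$$k\lambda(1-\lambda)^{k-1}\ge\frac1{2e}.$$

So some $W'\subseteq W$ covers a mass $u'\ge u/(2e(1+\log n))$ exactly once.

Now add each $v\in W'$ to $S$ according to an independent fair coin. If $x$ is covered by $A_v$ alone, its label is the coin of $v$. With probability at least $1-mp_v\ge1/2$ the sample misses $A_v$, and then the labels are independent of that coin. Hence $\mathsf{opt}(D,m)\ge u'/4$. The claim follows since $8e<22$. □

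**Algorithm 1** Elimination (Valiant, 1984)

```
Input: a set of labeled examples
Set R to be the variables that appear in no negative example
Output: the hypothesis h_R
```

**Theorem 1.** *For any distribution $D$, any $m\ge1$ and any target disjunction, Algorithm 1 with $m_l=m+\lceil2m\ln n\rceil$ random labeled examples runs in time $O(nm_l)$ and has expected error at most $(24+22\log n)\,\mathsf{opt}(D,m)$.*

*Proof.* Since $R\supseteq S$, the error region is $\bigcup_{v\in R}A_v$. Lemma 1 bounds the contribution of $W$. The expected contribution of the other variables is at most

$$\sum_{v\notin W}p_v(1-p_v)^{m_l}\le n\cdot2\,\mathsf{opt}(D,m)\cdot e^{-(m_l-m)/(2m)}\le2\,\mathsf{opt}(D,m).$$

The algorithm makes a single pass over the sample. □

## 4. Improving on the Logarithmic Ratio is Hard

Our main theorem shows that unlabeled data and label queries cannot improve this ratio by more than a constant factor.

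**Theorem 2.** *Under Assumption 1 the following hold, even if the learner's guarantee is required only for large $n$.*

*(i) For every $a\ge1$ there is $c>0$ such that no efficient learner has ratio $c\log n$ with exponent $a$.*

*(ii) For all constants $\epsilon,\eta\in(0,1/2)$ there is $m=O(\frac1\epsilon\log\frac1\epsilon)$ such that no efficient learner making at most $2^{(\log n)^{1/5}}$ label queries has expected error at most $1/2-\eta$ on every target under every $D$ with $\mathsf{opt}(D,m)\le\epsilon$.*

We encode the satisfying assignment of a formula as a polynomial $G^*$. Each variable of the learning problem is a claim about the values of $G^*$ on a small set of points. To generate an example, we guess some values of $G^*$ at random and switch on claims that match the guesses. The rate at which claims are switched on is drawn from a geometric range of scales.

The disjunction of the true claims detects whether some guess was correct, and a weak predictor for it certifies satisfiability. False claims cannot concentrate on a small set of guesses, so any disjunction of them essentially detects only the scale. Consequently the whole class has a small cover.

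Throughout this section, $\varphi$ is a 3-CNF formula of size $N$ with at most one satisfying assignment. Choose integers $d\ge1$ and $s\ge2$ with $s^d>N$, and set

$$r=3ds+2ds^2,\qquad\Delta=3d,\qquad C_0=12c_0+2,\qquad K=20C_0r.$$

Let $w$ be the least power of two that is at least $K^2$, and set

$$q=w^{C_0},\qquad\mathbb F=\mathbb F_q,\qquad Q=q^r,\qquad L=2\log Q.$$

These choices give $r\Delta\le K\Delta\le w$, $L\le w$, and $w^{K/2}=Q^{10}$.

### 4.1. Encoding the Formula

We need an encoding with only one accepted polynomial, since every accepted polynomial would contribute a new classifier to the cover.

**Lemma 2.** *There is a test, computable in time $\mathrm{poly}(Q)$, that draws a uniform $\xi\in\mathbb F^{O(r)}$ and reads a function on $\mathbb F^r$ at eight points $P_1(\xi),\dots,P_8(\xi)$. Each $P_i$ is a polynomial map of degree at most two. If $\varphi$ is satisfiable, some polynomial $G^*$ of degree at most $\Delta$ always passes. Every other polynomial of degree at most $\Delta$ passes with probability at most $3\Delta/q$. If $\varphi$ is unsatisfiable, this bound holds for all polynomials of degree at most $\Delta$.*

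*Proof.* **Quadratic Equations:** Take unknowns $a_i$, $i\in[s]^d$, and reserve $a_{\mathbf 1}$ for the constant $1$. Assign an unknown to each variable and each clause of $\varphi$, and impose the following equations.

- For the unknown $a_i$ of a variable, impose $a_i^2=a_ia_{\mathbf 1}$.
- For the unknown $a_i$ of a clause, impose $a_ia_{\mathbf 1}=l_1l_2$ and $a_il_3=0$. Here $l_1,l_2,l_3$ are the linear forms indicating that its literals are false.
- For an unused unknown, impose $a_ia_{\mathbf 1}=0$.

Solutions over $\mathbb F$ with $a_{\mathbf 1}=1$ correspond bijectively to satisfying assignments. After adding trivial equations, write the system as $\sum_{i,k}M_{eik}a_ia_k=0$ for $e\in[2s]^d$.

**The Test:** For a tuple $u=(u_1,\dots,u_d)$ of vectors, write $u^i=\prod_j u_j[i_j]$, and let $u\otimes u'$ be the tuple of outer products. For $y\in(\mathbb F^{2s})^d$ and $u,v\in(\mathbb F^s)^d$, put

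$$M(y,u,v)=\sum_{e,i,k}M_{eik}\,y^eu^iv^k.$$

Write a point of $\mathbb F^r$ as $(u,y,U,V)$, where $U,V\in(\mathbb F^{s\times s})^d$. Given $G$, define $A(u)=G(u,0,0,0)$ and $W(y,U,V)=G(0,y,U,V)$. The test checks these identities at uniformly random arguments:

1. $G(\lambda\cdot u,\lambda'\cdot(y,U,V))=(\prod_j\lambda_j)A(u)+(\prod_j\lambda'_j)W(y,U,V)$, where $\lambda\in\mathbb F^d$ and $\lambda'\in\mathbb F^{3d}$ scale the individual vectors and matrices.
2. $W(y,u\otimes u',v\otimes v')=A(u)A(v)M(y,u',v')$.
3. $W(y,I,I)=0$, where $I$ is a tuple of identity matrices.
4. $A(e_1,\dots,e_1)=1$, where $e_1$ is the first unit vector.

This takes eight evaluations, at points of degree at most two in the arguments. If $\deg G\le\Delta$, each identity has degree at most $3\Delta$. By the Schwartz–Zippel lemma, $G$ passes with probability at most $3\Delta/q$ unless all four hold as polynomial identities.

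**Uniqueness:** The first identity holds exactly when $G=A+W$, with $A$ linear in each of its $d$ vector arguments and $W$ linear in each of its $3d$ vector and matrix arguments. Write $A(u)=\sum_ia_iu^i$. Outer products span the matrices, so the second identity determines $W$:

$$W(y,U,V)=\sum_{e,i,i',k,k'}M_{ei'k'}\,a_ia_k\,y^e\prod_jU_j[i_j,i'_j]\,V_j[k_j,k'_j].$$

This polynomial has degree at most $3d$ and satisfies the second identity. The last two identities now say exactly that $a$ solves the system and $a_{\mathbf 1}=1$. □

### 4.2. Building the Variables

A *cell* is a pair $(z,\beta)\in\mathbb F^r\times\mathbb F$. A set $B$ of cells is *small* if $|B|\le wQ$. We want local descriptions of $G^*$ such that false descriptions rarely have a noticeable part inside a given small set. We first obtain this on average, and then amplify it.

Fix distinct $\nu_1,\dots,\nu_8\in\mathbb F$ and a set $\mathbb F'\subset\mathbb F$ of size $q/2$ that avoids them. Let $\Gamma_\xi$ be the curve of degree at most seven with $\Gamma_\xi(\nu_i)=P_i(\xi)$. A *patch* is a triple $b=(\xi,z_0,z_1)$ with $z_0,z_1\in\mathbb F^r$. It defines the map

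$$\pi_b(\tau_1,\tau_2)=\Gamma_\xi(\tau_1)+(z_0+\tau_2z_1)\prod_{i=1}^8(\tau_1-\nu_i).$$

For uniform $b$ and fixed $\tau_1\in\mathbb F'$, this is a random line.

A *claim on $b$* is a polynomial $g(\tau_1,\tau_2)$, of degrees at most $8\Delta$ and $\Delta$ in its two variables, whose values $g(\nu_1,0),\dots,g(\nu_8,0)$ pass the test at $\xi$. If $\varphi$ is satisfiable, then $G^*\circ\pi_b$ is a claim, which we call *true*. All other claims are *false*.

Let $\mathrm{fit}(b,B)$ be the maximum, over false claims $g$ on $b$, of the fraction of $\tau\in\mathbb F'\times\mathbb F$ with $(\pi_b(\tau),g(\tau))\in B$. It is zero if there are no false claims.

**Lemma 3.** *For every small $B$, we have $\mathbb E_b[\mathrm{fit}(b,B)]\le3/w^2$.*

*Proof.* **Graphs of Functions:** First let $B$ be the graph of a function $f$. We use the standard passage from decoding to list decoding. Put $\kappa=\frac12w^{-6c_0}$, and let $\mathcal G$ contain the polynomials of degree at most $\Delta$ that agree with $f$ on at least a $\kappa$ fraction of points. Then $|\mathcal G|\le2/\kappa$. Otherwise, by inclusion–exclusion, the agreement sets of $2/\kappa$ members would have a union of measure at least $2-2\Delta/(\kappa^2q)>1$.

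Form $f'$ from $f$ as follows. At each $z$ where $f$ agrees with a member of $\mathcal G$, replace its value by the $(\Delta+1)$st power of the first coordinate of $z$. Every polynomial of degree at most $\Delta$ agrees with $f'$ on a fraction less than $\kappa+(\Delta+1)/q\le2\kappa$. By Fact 1 with $\delta=w^{-5}$, the expected best agreement of $f'$ on a random line is less than $w^{-5}$.

Suppose a false claim $g$ agrees with $f\circ\pi_b$ at $\tau$. Then it agrees there with $f'\circ\pi_b$ or with $G\circ\pi_b$ for some $G\in\mathcal G$. Agreements with $f'$ contribute at most $w^{-5}$ to the expected fit, since $g$ has degree at most $\Delta$ in $\tau_2$.

For $G\in\mathcal G$ there are two cases. If $g\ne G\circ\pi_b$, they agree on at most an $18\Delta/q$ fraction of $\mathbb F'\times\mathbb F$. If $g=G\circ\pi_b$, then $G$ is not $G^*$ and passes the test at $\xi$, which has probability at most $3\Delta/q$. Therefore

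$$\mathbb E_b[\mathrm{fit}(b,B)]\le w^{-5}+\frac2\kappa\cdot\frac{21\Delta}q\le2w^{-5}.$$

**Small Sets:** At most a $w^{-2}$ fraction of points have more than $w^3$ cells in $B$. The cells over the remaining points are covered by the graphs of $w^3$ functions. Each $\pi_b(\tau)$ is uniform, so the expected fit is at most $w^{-2}+w^3\cdot2w^{-5}$. □

A *view* is a curve $b(t)$ of degree less than $K$ in the space of patches. We denote it by its map

$$\pi(t,\tau_1,\tau_2)=\pi_{b(t)}(\tau_1,\tau_2),$$

and call $T=\mathbb F\times\mathbb F'\times\mathbb F$ its set of *positions*. A *claim on $\pi$* is a polynomial $g(t,\tau_1,\tau_2)$, of degrees at most $2K\Delta$, $8\Delta$ and $\Delta$ in its three variables, such that $g(t,\cdot,\cdot)$ is a claim on $b(t)$ for every $t\in\mathbb F$.

The map $\pi_b$ has degree at most two in $b$, so $G^*\circ\pi$ is a claim whenever $G^*$ exists. Again we call it true and all others false. The *graph* of $g$ is $\{(\tau,g(\tau)):\tau\in T\}$. For a set $B$ of cells, put

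$$B_\pi=\{(\tau,\beta)\in T\times\mathbb F:(\pi(\tau),\beta)\in B\}.$$

Draw $Q^6$ independent uniform views, treating any repetitions as distinct.

**Lemma 4.** *With probability at least $0.99$, the sampled views have the following properties.*

*(a) Two distinct claims on a view agree on at most $|T|/w^3$ positions.*

*(b) For every small $B$, all but at most $Q^2$ views satisfy both of the following: $|B_\pi|\le2w^2|T|$, and the graph of every false claim has at most $|T|/w$ elements in $B_\pi$.*

*(c) For every $Z\subseteq\mathbb F^r$ with $|Z|\ge Q/w$, all but at most $Q^2$ views map at least $|T||Z|/(2Q)$ positions into $Z$.*

*Proof.* Claims have total degree at most $3w$, so distinct claims agree on at most a $6w/q$ fraction of $T$. This proves (a).

Fix $B$ and $Z$. The $q$ patches $b(t)$ of a random view are uniform and $K$-wise independent. We apply Fact 2 to three sums over $t$.

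| Summand for the patch $b(t)$ | Mean $\mu$ | Deviation |
|---|---|---|
| $\mathrm{fit}(b(t),B)$ | at most $3q/w^2$ | $q/w^2$ |
| average number of cells of $B$ over its points, divided by $q$ | at most $w$ | $w^2$ |
| fraction of its points in $Z$ | between $q/w$ and $q$ | $\mu/2$ |

Here the points of a patch are indexed by $\mathbb F'\times\mathbb F$. In each row the fraction in Fact 2 is at most $1/w$. So each deviation has probability at most $8w^{-K/2}=8Q^{-10}$.

A false claim on the view restricts to the true claim on $b(t)$ for at most $2K\Delta$ values of $t$. If the first deviation does not occur, the fraction of its graph in $B_\pi$ is therefore at most $4/w^2+2K\Delta/q\le1/w$. The second sum equals $|B_\pi|/|T|$, and the third is $q$ times the fraction of positions mapped into $Z$.

Thus a random view violates the conditions in (b), or the condition in (c), with probability at most $16Q^{-10}$ in each case. The probability that more than $Q^2$ of the sampled views do so is at most $(16Q^{-4})^{Q^2}$. A union bound over the at most $2^{qQ}+2^Q\le2^{Q^2}$ sets $B$ and $Z$ completes the proof. □

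From now on we assume (a)–(c). The variables of the learning problem are the pairs $(\pi,g)$, where $\pi$ is a sampled view and $g$ is a claim on it. A claim has $O(K\Delta^3)=O(rd^3)$ coefficients. After adding variables that never appear, we can therefore take $n=Q^{C_1d^3}$ for an absolute integer $C_1$, and list the variables in time $\mathrm{poly}(n)$. We record that

$$L=\frac{2\log n}{C_1d^3},\qquad\log n=O\big(d^4s^2\log(ds)\big).\tag{1}$$

### 4.3. Covering All Disjunctions

Let $p=\lfloor Q\ln2\rfloor/Q^2$, so that $1/2\le pQ\le1$. A triple $(\pi,\tau,\beta)$, consisting of a sampled view, a position and a field element, *lies over* the cell $(\pi(\tau),\beta)$. Subroutine 2 defines the distribution $D$. It takes time $\mathrm{poly}(n)$ and does not use $G^*$.

**Subroutine 2** DrawExample

```
Choose a level j uniformly from {1, ..., L}
Turn each cell on independently with probability p
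for each triple lying over a cell that is on do
    Fire the triple independently with probability 2^j / (Q^5 |T|)
Output: x = {(π, g) : the triple (π, τ, g(τ)) fired for some τ in T}
```

All claims on a view that take the same value at a position share one coin there. This prevents a disjunction from gaining much weight by collecting many claims on a few views.

Suppose $\varphi$ is satisfiable. The $Q$ cells $(z,G^*(z))$ are called *true*, and $\mathcal E$ is the event that some true cell is on. Let $h^*$ be the disjunction of all true claims.

**Lemma 5.** *There is an absolute constant $C_2$ such that, if $\varphi$ is satisfiable, $h^*$ differs from the indicator of $\mathcal E$ with probability at most $C_2/L$, and*

$$\mathsf{opt}\Big(D,\Big\lceil\frac{C_2}\epsilon\log\frac1\epsilon\Big\rceil\Big)\le\epsilon\qquad\text{whenever}\quad\frac{C_2}L\le\epsilon\le\frac12.$$

*Proof.* For a set $S$ of claims, let $Y$ be the set of triples $(\pi,\tau,g(\tau))$ with $(\pi,g)\in S$ and $\tau\in T$. Then $h_S(x)$ is positive exactly when a triple of $Y$ fires. Define

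$$\sigma=\frac{|Y|}{Q^6|T|},\qquad f(c)=\frac{\#\{\text{triples of }Y\text{ over }c\}}{Q^5|T|},$$

so that $\sum_cf(c)=Q\sigma$. A union bound gives

$$\Pr[x\cap S\ne\emptyset\mid j]\le2^j\sigma.\tag{2}$$

Independence and the inequality $1-e^{-u}\ge\frac12\min(1,u)$ give

$$\Pr[x\cap S=\emptyset\mid j]\le\prod_c\Big(1-p+pe^{-2^jf(c)}\Big)\le\exp\Big(-\frac1{4Q}\sum_c\min(1,2^jf(c))\Big).\tag{3}$$

By (2), the levels with $2^j\sigma<1$ together contribute at most $2/L$ to the probability of a positive label. In the next two steps we consider a level with $2^j\sigma\ge1$. Such a level exists only if $\sigma\ge Q^{-2}$.

**False Claims:** Suppose all claims in $S$ are false, and let $B=\{c:2^jf(c)\ge1\}$. If $B$ is not small, then (3) is at most $e^{-w/4}$.

Suppose $B$ is small. Take a view satisfying the conditions in Lemma 4(b). Let $S$ contain $k$ claims on it, and let $Y_\pi$ be the union of their graphs. We show that $|Y_\pi\cap B_\pi|\le|Y_\pi|/2$.

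- If $k\le8w^2$, Lemma 4(a) and inclusion–exclusion give $|Y_\pi|\ge k|T|/2$, while $|Y_\pi\cap B_\pi|\le k|T|/w$.
- If $k>8w^2$, the same lower bound for $8w^2$ of the claims gives $|Y_\pi|\ge4w^2|T|\ge2|B_\pi|$.

The exceptional views contribute at most $Q^2q|T|$ triples. This is at most $|Y|/4$, since $|Y|\ge Q^4|T|$. So at least a quarter of $Y$ lies over cells outside $B$. That is, $\sum_{c\notin B}f(c)\ge Q\sigma/4$, and (3) is at most $e^{-2^j\sigma/16}$.

Averaging over the levels, $h_S$ differs from the indicator of $2^j\sigma\ge1$ with probability at most

$$\frac2L+\frac1L\sum_{i\ge0}e^{-2^i/16}+e^{-w/4}=O(1/L).$$

**True Claims:** Suppose all claims in $S$ are true. Then $h_S$ is negative outside $\mathcal E$, and $S$ uses exactly $\sigma Q^6\ge Q^4$ views. Let

$$Z=\{z:f(z,G^*(z))<\sigma/4\}.$$

If $|Z|\ge Q/w$, the condition in Lemma 4(c) holds for at least half of these views. This gives $\sum_{z\in Z}f(z,G^*(z))\ge\sigma|Z|/4$, a contradiction. Hence $|Z|<Q/w$.

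The probability that a true cell over $Z$ is on is thus at most $1/w$. If any other true cell is on, then $x$ misses $S$ with probability at most $e^{-2^j\sigma/4}$. Since $w\ge L$, averaging over the levels shows that $h_S$ differs from the indicator of "$\mathcal E$ and $2^j\sigma\ge1$" with probability $O(1/L)$. For $h^*$ we have $\sigma=1$, which proves the first assertion.

**Size of the Cover:** Split an arbitrary $S$ into its false and true claims, ignoring variables that never appear. By the last two steps, there are $j_0,j_1\in\{1,\dots,L+1\}$ such that $h_S$ agrees, except with probability $O(1/L)$, with the indicator of

$$\{j\ge j_0\}\cup(\mathcal E\cap\{j\ge j_1\}).$$

Two disjunctions whose thresholds each differ by at most $\epsilon L/20$ therefore disagree with probability at most $\epsilon/10+O(1/L)$. This is at most $\epsilon/5$ when $C_2$ is large. Grouping the thresholds into intervals gives an $\epsilon/5$-cover of all disjunctions of size $O(1/\epsilon^2)$.

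**Sample Complexity:** Output the member of the cover with the least empirical error on $O(\frac1\epsilon\log\frac1\epsilon)$ labeled examples. By Chernoff and union bounds, two things hold with probability at least $1-\epsilon/5$. The best member has empirical error at most $2\epsilon/5$, and every member with error above $4\epsilon/5$ has empirical error above $2\epsilon/5$. The expected error is then at most $\epsilon$. □

### 4.4. From a Weak Predictor to Satisfiability

Call a set $B$ of cells a *certificate* if it is small and more than $Q^2$ views have a claim whose graph has more than $|T|/w$ elements in $B_\pi$. This property can be checked in time $\mathrm{poly}(n)$. By Lemma 4(b), no certificate exists when $\varphi$ is unsatisfiable. When it is satisfiable, we find one among the cells that influence a predictor.

**Lemma 6.** *For each constant $\eta\in(0,1/2)$ there is a randomized procedure that, given a circuit $h$, lists sets of cells in time $\mathrm{poly}(n,|h|)$. If $N$ is large, $\varphi$ is satisfiable, and $h$ has error at most $1/2-\eta/2$ on $h^*$, then the list contains a certificate with probability at least $0.99$.*

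*Proof.* **The Procedure:** Let $\omega$ be the 0–1 vector recording which cells are on, and put $H(\omega)=\Pr[h(x)\text{ is positive}\mid\omega]$. Let $\partial_cH$ be the value of $H$ with $c$ on minus its value with $c$ off. For a set $J$ of cells, let $\partial_J$ be the composition of these operators, and put $I(J)=\mathbb E[\partial_JH]$. Note that $|\partial_JH|\le2^{|J|}$.

Choose a constant $k$ with $\sum_{i>k}2^i/i!\le\eta/8$. Estimate every $I(J)$ with $|J|\le k$ to within $\eta/128$, by running Subroutine 2 with the states of $J$ prescribed. There are $\mathrm{poly}(n)$ such sets, so polynomially many samples make all estimates accurate with probability $0.99$. For each $J$ with $|J|<k$, list the set $B(J)$ of cells $c\notin J$ for which the estimate of $I(J\cup\{c\})$ has absolute value at least $3\eta/128$.

**The Listed Sets are Small:** Both $w$ and $L$ tend to infinity with $N$. The functions $(\omega_c-p)/\sqrt{p(1-p)}$ are orthonormal, so Bessel's inequality for $\partial_JH$ gives

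$$p(1-p)\sum_{c\notin J}I(J\cup\{c\})^2\le4^k.$$

Every $c\in B(J)$ has $|I(J\cup\{c\})|\ge\eta/64$. Hence $|B(J)|\le4^{k+1}(64/\eta)^2Q\le wQ$ for large $N$.

**Some Listed Set Has Many True Cells:** We have $\Pr[\neg\mathcal E]=(1-p)^Q=1/2+o(1)$. By Lemma 5, the error of $h$ is

$$\tfrac12-\mathbb E[H]+\mathbb E[H\mid\neg\mathcal E]+o(1).$$

So $\mathbb E[H]-\mathbb E[H\mid\neg\mathcal E]\ge\eta/4$ for large $N$. Expanding the multilinear extension of $H$ around $(p,\dots,p)$ gives

$$\mathbb E[H\mid\neg\mathcal E]-\mathbb E[H]=\sum_J(-p)^{|J|}I(J),$$

where $J$ ranges over the nonempty sets of true cells.

Let $\bar I_i$ be the average of $|I(J)|$ over such sets of size $i$. Since $p^i\binom Qi\le1/i!$, the choice of $k$ yields $\sum_{i=1}^k\bar I_i/i!\ge\eta/8$. Thus $\bar I_i\ge\eta/16$ for some $i\le k$. By averaging, there is a set $J$ of $i-1$ true cells such that $|I(J\cup\{c\})|$ has average at least $\eta/16$ over the other true cells $c$.

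These values are at most $2^k$. Hence at least $\theta Q$ of them are at least $\eta/32$, where $\theta=\eta/2^{k+6}$, and the corresponding cells all belong to $B(J)$. For large $N$ we have $\theta>2/w$. By Lemma 4(c), on at least $Q^6-Q^2$ views the graph of the true claim has at least $\theta|T|/2>|T|/w$ elements in $B(J)_\pi$. So $B(J)$ is a certificate. □

*Proof of Theorem 2.* **The Reduction:** Suppose a learner runs in time $\mathrm{poly}(n)$ and makes at most $m_q$ label queries. Suppose also that it has expected error at most $1/2-\eta$ on $(D,h^*)$ whenever $\varphi$ is satisfiable and the views satisfy Lemma 4.

Given $\varphi$, construct the views, and draw the learner's coins and unlabeled examples. Run the learner on each of the $2^{m_q}$ possible answer sequences, stopping any run that exceeds its time or query bound. Apply Lemma 6 to every circuit produced, and accept if a certificate is found. Repeat these steps $\lceil5/\eta\rceil$ times with the same views.

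The properties in Lemma 4 hold with probability at least $0.99$. Given them, an unsatisfiable formula is never accepted. For a satisfiable formula, one answer sequence in each repetition agrees with $h^*$. By Markov's inequality, its output has error at most $1/2-\eta/2$ with probability at least $\eta$. Overall we accept with probability at least $0.98-e^{-5}>2/3$. This decides $\varphi$ in time $2^{m_q}\mathrm{poly}(n)$.

**Parameters for (i):** Take $d=\lceil12a/\gamma\rceil$ and $s=\lceil(N+1)^{1/d}\rceil$. By (1), $\log n=O(N^{3/d})$. Give the learner $\epsilon=C_2/L$ and the value $m=O(L\log L)$ from Lemma 5, so that $\mathsf{opt}(D,m)\le\epsilon$ in the satisfiable case.

Let $c=1/(2C_1C_2d^3)$. By (1), a learner with ratio $c\log n$ has expected error at most $c\epsilon\log n=1/4$. It makes $m_q=O((\log n)^{4a})=O(N^\gamma)$ queries. The reduction then takes time $2^{O(N^\gamma)}$, contradicting Assumption 1.

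**Parameters for (ii):** Take $s=2$ and $d=\lceil\log(N+1)\rceil$. For large $N$ we have $C_2/L\le\epsilon$, so Lemma 5 applies with $m=\lceil\frac{C_2}\epsilon\log\frac1\epsilon\rceil$. By (1), $\log n=O(\log^4N\log\log N)$, and hence $m_q\le2^{(\log n)^{1/5}}=N^{o(1)}$. The reduction takes time $2^{N^{o(1)}}$, again a contradiction. □

## 5. Random Classification Noise

Now suppose each observed label $\ell(x)$ is wrong independently with a known probability $\alpha<1/2$. Error is still measured against the target, and $\mathsf{opt}(D,m)$ still refers to noise-free learning.

A single negative label no longer justifies removing a variable, so we estimate each $p_v$, following Angluin & Laird (1988). Bounding the error by the sum of the $p_v$ would call for accuracy about $\epsilon/n$. Lemma 1 shows that accuracy about $1/m$ is enough.

**Algorithm 3** Elimination under Random Classification Noise

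```
Input: m_l noisy labeled examples, parameters m and α
for each variable v do
    Set est(v) to the sample mean of x_v (1[ℓ(x) is negative] - α) / (1 - 2α)
Set R = {v : est(v) ≤ 1/(4m)}
Output: the hypothesis h_R
```

**Theorem 3.** *For any distribution $D$ and target disjunction, under random classification noise of known rate $\alpha<1/2$, if*

$$m_l\ge\frac{8m^2}{(1-2\alpha)^2}\ln\frac{2n}\delta,$$

*then with probability at least $1-\delta$, Algorithm 3 outputs in polynomial time a disjunction with error at most $22(1+\log n)\,\mathsf{opt}(D,m)$.*

*Proof.* **Accuracy of the Estimates:** Each term in $\mathrm{est}(v)$ has mean $p_v$ and lies in an interval of length $1/(1-2\alpha)$. Hoeffding's inequality and a union bound give $|\mathrm{est}(v)-p_v|\le1/(4m)$ for all $v$ with probability at least $1-\delta$.

**Generalization Error:** On this event $R$ contains every variable of the target, since these have $p_v=0$. Every $v\in R$ also has $p_v\le1/(2m)$. The error region is therefore contained in the union bounded in Lemma 1. □

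Taking $\delta=\epsilon$ gives ratio $O(\log n)$ for every fixed $\alpha$. Theorem 2 also applies in this setting, because a learner with clean labels can add noise itself. Under Assumption 1, the best efficient ratio is thus $\Theta(\log n)$ for every fixed known noise rate below $1/2$.

## 6. Discussion

Theorem 2 concerns guarantees over all distributions. It leaves room for efficient label savings on structured instances, such as those of Balcan et al. (2013). Under Assumption 1, it shows that a small cover alone is not enough structure, even for disjunctions.

Two quantitative questions remain open. Our constant in Theorem 2(i) is of order $(\gamma/a)^3$, and we do not know whether it can be made independent of the label exponent $a$. We also do not know whether the label bound in Theorem 2(ii) can be raised to $n^{\Omega(1)}$.

## References

Angluin, D. and Laird, P. Learning from noisy examples. *Machine Learning*, 1988.

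Arora, S., Lund, C., Motwani, R., Sudan, M., and Szegedy, M. Proof verification and the hardness of approximation problems. *Journal of the ACM*, 1998.

Arora, S. and Sudan, M. Improved low-degree testing and its applications. *Combinatorica*, 2003.

Balcan, M.-F., Berlind, C., Ehrlich, S., and Liang, Y. Efficient semi-supervised and active learning of disjunctions. In *ICML*, 2013. With supplementary material.

Balcan, M.-F. and Blum, A. A discriminative model for semi-supervised learning. *Journal of the ACM*, 2010.

Bellare, M. and Rompel, J. Randomness-efficient oblivious sampling. In *FOCS*, 1994.

Ben-David, S., Lu, T., and Pál, D. Does unlabeled data provably help? Worst-case analysis of the sample complexity of semi-supervised learning. In *COLT*, 2008.

Benedek, G. and Itai, A. Learnability with respect to fixed distributions. *Theoretical Computer Science*, 1991.

Blanc, G., Koch, C., Strassle, C., and Tan, L.-Y. Computational-statistical tradeoffs from NP-hardness. In *FOCS*, 2025.

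Daniely, A., Linial, N., and Shalev-Shwartz, S. More data speeds up training time in learning halfspaces over sparse vectors. In *NIPS*, 2013.

Darnstädt, M., Simon, H. U., and Szörényi, B. Unlabeled data does provably help. In *STACS*, 2013.

Decatur, S., Goldreich, O., and Ron, D. Computational sample complexity. *SIAM Journal on Computing*, 1999.

Demaine, E., Feige, U., Hajiaghayi, M., and Salavatipour, M. Combination can be hard: Approximability of the unique coverage problem. *SIAM Journal on Computing*, 2008.

Dughmi, S. and Pour, A. F. Relatively smart II: Tractable or semi-supervised instance-optimal learning. arXiv:2609.10886, 2026.

Golovnev, A., Pál, D., and Szörényi, B. The information-theoretic value of unlabeled data in semi-supervised learning. In *ICML*, 2019.

Harsha, P., Kumar, M., Saptharishi, R., and Sudan, M. An improved line-point low-degree test. In *FOCS*, 2024.

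Khot, S. Ruling out PTAS for graph min-bisection, dense k-subgraph, and bipartite clique. *SIAM Journal on Computing*, 2006.

Valiant, L. A theory of the learnable. *Communications of the ACM*, 1984.

Valiant, L. and Vazirani, V. NP is as easy as detecting unique solutions. *Theoretical Computer Science*, 1986.

Zuckerman, D. On unapproximable versions of NP-complete problems. *SIAM Journal on Computing*, 1996.
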